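# Learning a hidden graph by the affine plane method alone

Claude

*Autonomous unpublished manuscript*

**Abstract** The affine plane method learns a hidden graph by covering all pairs of vertices with blocks and learning each block separately. We ask how many edge-detecting queries are needed if this is the only step allowed: each block containing an edge is again covered completely by blocks. The coverings are arbitrary, but no information passes between blocks. For graphs with $n$ vertices and a known number $m$ of edges, $1\le m=o(n^2)$, the best randomized algorithm of this kind makes $(\frac1{32}+o(1))\,m(L/\ln L)^3$ queries in expectation, where $L=\ln(\binom n2/m)$. Affine planes attain this bound, and we also find the sharp asymptotics for $r$-uniform hypergraphs with $r$ fixed. For deterministic algorithms of this kind and graphs with $1\le m\le n^{2-\epsilon}$, the answer is $m(\ln n)^5$ up to a power of $\ln\ln n$. Outside this class, we give a deterministic algorithm that lists the edges of any graph with $O(\log n)$ bits of working memory and an optimal number of queries, up to a constant factor.

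**Keywords** Combinatorial search · Graph learning · Hierarchical group testing · Covering design · Fisher's inequality

## 1 Introduction

Let $G$ be an unknown graph on $[n]=\{1,\dots,n\}$ with $m$ edges. An *edge-detecting query* asks whether a set of vertices is *positive*, that is, contains an edge of $G$. The task of recovering $G$ from such queries arises when gaps in a genome are closed by multiplex PCR [8,17]. It is also the case of group testing in which the positive objects are pairs of items. If they are $r$-sets, the hidden object is an $r$-uniform hypergraph.

For unrestricted adaptive algorithms on graphs the order of magnitude is known. Johann [11] used $m\log(\binom n2/m)+O(m)$ queries when $m$ is given ($\log=\log_2$). Hwang [10] and Angluin and Chen [2] used $O(m\log n)$ queries when it is not. Chang, Fu and Shih [4] obtained the bound $m\log n+10m+3n$, and proved that $\log\sum_{i\le m}\binom{\binom n2}{i}$ queries are necessary when $m$ is unknown. Much of the later work limits the number of rounds [1,16].

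The bound in [4] relies on the *affine plane method* of [8,17]: place the vertices in an affine plane and learn the subgraph on each line separately. In [4] this reduction is applied once, and the lines are handed to a different adaptive routine. But a line is just a smaller instance of the same problem. *How good is the method when it is its own subroutine, and are affine planes the best designs for it?*

For single items the corresponding scheme is the hierarchical testing of Dorfman [5] and Li [13]. It finds $d$ positives among $n$ items with about $e\,d\ln(n/d)$ tests, so it loses only a constant factor. We show that pairs behave differently.

Fix $r\ge2$. A *block tree* on a set $V$ is a finite rooted tree whose nodes $x$ carry sets $S_x\subseteq V$, subject to two conditions:

- The root carries $V$, and each leaf carries at most $r$ vertices.
- The children of an inner node $x$ carry subsets of $S_x$, and every $r$-subset of $S_x$ lies in at least one of them.

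The associated algorithm queries the root, queries all children of every positive node, and reports the positive leaves. It is correct on every $r$-uniform hypergraph. Its *cost* is its number of queries.

Let $R_r(n,m)$ be the infimum, over probability distributions on block trees on $[n]$, of the largest expected cost of an $r$-uniform hypergraph with $m\ge1$ edges. Let $D(n,m)$ be the least worst-case cost of a single block tree on graphs with $m$ edges. Throughout,
$$N=\binom nr,\qquad L=\ln(N/m),\qquad t=\ln n .$$
We prove that, whenever $m=o(N)$,
$$R_r(n,m)=(1+o(1))\,\frac{m}{r^{2r+1}}\Big(\frac{L}{\ln L}\Big)^{r+1}.$$
For fixed $\epsilon>0$ and $1\le m\le n^{2-\epsilon}$, we prove that
$$\Omega\Big(\frac{m\,t^5}{(\ln t)^7}\Big)\le D(n,m)\le O\Big(\frac{m\,t^5}{(\ln t)^4}\Big).$$
The lower bounds allow arbitrary coverings (Sect. 2), while the upper bounds use affine geometries (Sect. 3).

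The obstacle is that a nontrivial covering by few blocks must cover some pairs repeatedly, and this excess compounds from level to level. We measure it by an asymptotically sharp inequality related to those of Fisher and of de Bruijn and Erdős [3]. Füredi [6] and Horsley [9] proved bounds of this type for coverings with a given block size. We need one for blocks of arbitrary, unequal sizes.

The closest algorithm we know is that of Meeks [14]. It searches randomly generated trees of vertex sets with $O(m\log^2n)$ expected queries for fixed $r$. There the children of a node cover only the $r$-sets that are multicoloured under an inherited colouring. Those trees are therefore not block trees, and our lower bounds do not apply to them.

A block tree never consults the edges already found, whereas the deterministic algorithms above store those edges or a partition into independent sets. We show that such storage is unnecessary. Choosing a parallel class of lines adaptively, or its analogue for polynomials of higher degree, gives a deterministic algorithm for graphs with $O(\log n)$ bits of working memory and $O(m\log(n^2/m))$ queries (Sect. 3). We know of no earlier deterministic algorithm that achieves both.

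## 2 Lower bounds

**Theorem 2.1** *For fixed $r\ge2$ and $1\le m=o(N)$, we have $R_r(n,m)\ge(1-o(1))\,r^{-2r-1}m(L/\ln L)^{r+1}$.*

**Theorem 2.2** *For fixed $\epsilon>0$ and $1\le m\le n^{2-\epsilon}$, we have $D(n,m)=\Omega(mt^5/(\ln t)^7)$.*

We first study one covering. Let $|S|\ge r$, and let $B_1,\dots,B_b$ be nonempty subsets of $S$ that cover all its $r$-subsets. They then cover all ordered $r$-tuples, repetitions allowed. Put
$$\alpha_i=\frac{|B_i|}{|S|},\qquad \alpha=\max_i\alpha_i,\qquad \delta=\sum_i\alpha_i^r-1,\qquad H=\sum_i\alpha_i^r\ln\frac1{\alpha_i}.$$
If $K$ is the number of blocks containing a uniformly random $r$-tuple, then $K\ge1$ and $\mathbb E(K-1)=\delta$.

**Lemma 2.3** *Every such covering satisfies*

(a) $\delta\ge\frac12\alpha^r(1-\alpha)$;

(b) $\delta(1+\delta)^3\ge(1-\alpha)^2\,b^{-1/r}$.

*Proof* (a) Assume $\alpha<1$, and let $B$ be a largest block. For the other blocks put $a_j=|B_j\cap B|/|S|$ and $c_j=|B_j\setminus B|/|S|$. Counting tuples in $B^r$, in $(S\setminus B)^r$ and in $B^{r-1}\times(S\setminus B)$ gives
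$$\sum a_j^r\le\delta,\qquad \sum c_j^r\le(1-\alpha)^r+\delta,\qquad \sum a_j^{r-1}c_j\ge\alpha^{r-1}(1-\alpha).$$
By Hölder's inequality,
$$\alpha^{r(r-1)}(1-\alpha)^r\le\delta^{r-1}\big((1-\alpha)^r+\delta\big).$$
If $\delta\le(1-\alpha)^r$, this gives $\delta\ge\alpha^r/2$. Otherwise it gives $\delta\ge\alpha^{r-1}(1-\alpha)/2$.

(b) Write the random tuple as $(w,u,v)$, where $w$ has $r-2$ entries. Let $\rho(w,u)$ be the number of blocks containing $w$ and $u$. Let $\sigma(w)$ be the sum of $\alpha_i^2$ over the blocks containing $w$. Then
$$\mathbb E\sigma=1+\delta,\qquad \mathbb E\rho=\sum_i\alpha_i^{r-1}\le b^{1/r}(1+\delta).$$
Below, $i\ne j$ range over ordered pairs of blocks containing $w$. Define
$$g_{ij}(w)=\mathbb E_u\big[\rho(w,u)^{-1/2}\,\mathbf 1(u\in B_i\cap B_j)\big].$$
Since $K\le\min\{\rho(w,u),\rho(w,v)\}$,
$$\mathbb E_w\sum_{i\ne j}g_{ij}^2=\mathbb E\,\frac{K(K-1)}{\sqrt{\rho(w,u)\rho(w,v)}}\le\delta .$$
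Also $\sum_{i\ne j}(\alpha_i\alpha_j/\sigma)^2\le1$. The blocks containing $w$ and $u$ cover $S$, so their values $\alpha_i$ have a sum $a\ge1$. The products $\alpha_i\alpha_j$ over ordered pairs of distinct such blocks therefore sum to at least $a(a-\alpha)\ge1-\alpha$. The Cauchy–Schwarz inequality and the joint convexity of $\rho^{-1/2}\sigma^{-1}$ now give
$$\sqrt\delta\ \ge\ \mathbb E_w\sum_{i\ne j}g_{ij}\frac{\alpha_i\alpha_j}{\sigma}\ \ge\ (1-\alpha)\,\mathbb E\big[\rho^{-1/2}\sigma^{-1}\big]\ \ge\ \frac{1-\alpha}{\sqrt{\mathbb E\rho}\;\mathbb E\sigma}.$$
Squaring proves (b). □

The hyperplanes of $\mathbb F_q^r$ have $b\sim q^r$, $\alpha=1/q$ and $\delta\sim1/q$, so (b) is asymptotically sharp.

**Lemma 2.4** *For every $\eta\in(0,1)$ there is $q_0$ such that every covering and every real $q\ge q_0$ satisfy*
$$b+rq^{r+1}\delta\ \ge\ (1-\eta)(r+1)q^r\,\frac{H}{\ln q}.\tag{1}$$

*Proof* For $Y>0$, the inequality $\ln y\le y$ with $y=1/(Y\alpha_i^r)$ gives
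$$\alpha_i^r\ln\frac1{\alpha_i}\le\frac{\alpha_i^r}{r}\ln Y+\frac1Y.\tag{2}$$
Suppose that (1) fails along a sequence of coverings with $q\to\infty$. By (2) with $Y=q^{r+1}$, the right side of (1) is $O((1+\delta)q^r)+o(b)$. Hence $b=O(q^r)$ and $\delta=O(1/q)$. By Lemma 2.3(a), we may pass to a subsequence on which $\alpha\to0$ or $\alpha\to1$.

*Case 1: $\alpha\to0$.* Taking $Y=q^r$ in (2) gives $H\le(1+o(1))\ln q$. By Lemma 2.3(b) and the AM–GM inequality, the left side of (1) is at least
$$(1-o(1))\big(b+rq^{r+1}b^{-1/r}\big)\ge(1-o(1))(r+1)q^r .$$
So (1) eventually holds, a contradiction.

*Case 2: $\alpha\to1$.* Now Lemma 2.3(a) gives $1-\alpha=O(\delta)$. A largest block contributes $O(\delta)$ to $H$. The others have $\sum\alpha_i^r=1+\delta-\alpha^r=O(\delta)$, so by (2) they contribute $O(\delta\ln q)+b/q^{r+1}$. The right side of (1) is then $O(q^r\delta)+o(b)$, again a contradiction. □

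We turn to trees. Let $b_x$ be the number of children of $x$, and for an $r$-set $e$ put
$$c(e)=\sum_{x:\ e\subseteq S_x}b_x .$$
The cost of $G$ is $1$ plus the sum of $b_x$ over the positive nodes. It is at most $1+\sum_{e\in G}c(e)$, with equality if $G$ has one edge.

Let $f(n)$ be the least average of $c(e)$ over all block trees on $n$ vertices. Put $\pi_n=r!\binom nr/n^r$ and $h(n)=\pi_nf(n)$, with $h(n)=0$ for $n<r$. Thus every block tree on $k$ vertices has $\sum_ec(e)\ge k^rh(k)/r!$. The subtree at $x$ is a block tree on $S_x$, and intersecting all its sets with a set $W$ gives a block tree on $W\cap S_x$.

**Lemma 2.5** $f(n)\ge h(n)\ge(1-o(1))\,r^{-r}(t/\ln t)^{r+1}$.

*Proof* Let $n>r$. In an optimal tree no child of the root carries the empty set or the whole set. Its root covering therefore satisfies $0<\alpha_i<1$ and
$$h(n)\ge\pi_nb+\sum_i\alpha_i^r\,h(\alpha_in).\tag{3}$$
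Fix $\eta\in(0,1)$. For large $s$ put $q=(1-\eta)^2s/(r\ln s)$ and $\psi(s)=rq^{r+1}$. Then $\psi'(s)\le(1-\eta)^2(r+1)q^r/\ln q$. By Lemma 2.4 there is $s_0$ such that $\psi$ is positive, increasing and convex on $[s_0,\infty)$, and every covering satisfies
$$(1-\eta)b+\delta\psi(s)\ge\psi'(s)H\qquad(s\ge s_0).\tag{4}$$
Extend $\psi$ to $s<s_0$ by its tangent at $s_0$.

Identifying a single edge takes at least $\log\binom nr$ queries on average, so $h(n)\to\infty$. Choose $n_1>r$ such that $h(n)\ge\psi(s_0)$ and $\pi_n\ge1-\eta$ for $n\ge n_1$. Then choose $T$ with $\psi(\ln n_1-T)\le0$.

We show by induction that $h(n)\ge\psi(s)$, where $s=\ln n-T$. The choices above settle the cases $n<n_1$ and $s\le s_0$. Otherwise (3), convexity and (4) give
$$h(n)\ge(1-\eta)b+\sum_i\alpha_i^r\,\psi\Big(s-\ln\frac1{\alpha_i}\Big)\ge(1-\eta)b+(1+\delta)\psi(s)-\psi'(s)H\ge\psi(s).$$
Letting $n\to\infty$ and then $\eta\to0$ proves the lemma. □

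*Proof of Theorem 2.1* It suffices to bound the expected cost of a fixed tree on a uniformly random hypergraph with $m$ edges. Put $\mu_x=\frac mN\binom{|S_x|}{r}$. The node $x$ is positive with probability at least $1-e^{-\mu_x}$.

Call $x$ *light* if $\mu_x\le1/L$. For large $L$ the leaves are light and the root is not. Hence the light nodes $y$ whose parents are not light cover all $r$-sets, and $\sum_y\mu_y\ge m$. Their subtrees are disjoint. It is thus enough to show that each of these subtrees, including its root $y$, receives in expectation at least
$$(1-o(1))\,\mu_y\,r^{-2r-1}(L/\ln L)^{r+1}$$
queries.

The node $y$ is queried with probability at least $1-e^{-1/L}\ge1/(2L)$. This suffices if $\mu_y\le L^{-r-2}$. Otherwise $\binom{|S_y|}r>e^LL^{-r-2}$, so $\ln|S_y|\ge(1-o(1))L/r$. Summing over the nodes $x$ of the subtree, all of which are light, the expected number of queries below $y$ is at least
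$$(1-1/L)\sum_xb_x\mu_x\ge(1-1/L)\,\mu_yf(|S_y|).$$
Lemma 2.5 completes the proof. □

For Theorem 2.2 we need a pair much more expensive than the average. In an affine plane of order $q$, two vertices that share two lines share $q+1$ lines. The next proof finds a substitute for this fact in arbitrary coverings and applies it at many levels at once.

**Lemma 2.6** *For $r=2$, every block tree on $n$ vertices has a pair $e$ with $c(e)=\Omega(t^5/(\ln t)^7)$.*

*Proof* We may assume that $n$ is large, that no node is empty, and that $c(e)\le C:=t^5$ for all $e$.

If $|S_x|\ge4$, the *successors* of $x$ are its highest descendants $y$ with $|S_y|\le|S_x|/2$. They cover all pairs of $S_x$. Each is a child of a node containing at least a quarter of those pairs. Averaging $c(e)$ over the pairs of $S_x$ thus shows that there are at most $4C$ successors. If $|S_x|<4$, let $x$ be its own only successor.

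The $d$-fold successors of $x$ form its $d$th *generation*. Nodes in one generation have disjoint subtrees. Put
$$k=\lceil10\ln t\rceil,\qquad \ell=\Big\lfloor\frac{t}{100k\ln(4C)}\Big\rfloor=\Theta\Big(\frac t{(\ln t)^2}\Big),$$
so that $(4C)^{k\ell}\le n^{1/100}$.

*Step 1: a part of the tree with little excess.* Call $x$ *large* if $|S_x|\ge\sqrt n$. We claim that some large node $x_0$ satisfies $\sum_y|S_y|^2\le2|S_{x_0}|^2$, where $y$ runs over its $\ell$th generation.

For $i\le k$, let $M_i$ be the sum of $|S_y|^2/n^2$ over the large nodes in generation $i\ell$ of the root. The other nodes of that generation would contribute at most $n^{-99/100}<0.1$. If the claim fails, then $M_0=1$ and $M_{i+1}\ge2M_i-0.1$, so $M_k\ge1.9^k>t^6$. Every large node has a child, so the average of $c(e)$ is at least $M_k/2>C$. This contradiction proves the claim.

From now on $x$ ranges over generations $0,\dots,\ell-1$ of $x_0$. A node occurring in several generations is counted once in each. Put $S=S_{x_0}$ and $\alpha_y=|S_y|/|S|$. Let $K_x(u,v)$ be the number of successors of $x$ containing $u$ and $v$, and put
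$$\delta_x=\frac1{|S|^2}\sum_{u,v\in S_x}\big(K_x(u,v)-1\big)=\sum_{y\text{ successor of }x}\alpha_y^2-\alpha_x^2\ \ge0 .$$
By telescoping, $\sum_x\delta_x\le1$ and $\sum_x\alpha_x^2\le2\ell$. Call $x$ *good* if $|S_x|\ge4$ and $\delta_x\le\alpha_x^2$. The sum of $\alpha_x^2$ over the other nodes is at most $1+9\ell n^{-99/100}\le2$.

*Step 2: a random partition of $S$.* Choose $z\in S$, and $z_x\in S_x$ for each $x$, uniformly and independently. Fix an order of the nodes. For $v\in S$ and $d=1,\dots,\ell$, define two successors of $x_{d-1}$:

- $x_d$ is the first one containing $v$ and $z$;
- $y_d$ is the first one containing $v$ and $z_{x_{d-1}}$.

Partition $S$ into *cells* according to the sequence $(x_d,y_d)_{d\le\ell}$. There are at most $(4C)^{2\ell}\le n^{1/50}$ cells.

Let $\tau=(x,i,j)$ range over the triples in which $x$ is good and $i\ne j$ are successors of $x$. If $x$ is in generation $d-1$, let $U_\tau$ be the set of $v$ with $(x_{d-1},x_d,y_d)=\tau$. It is a union of cells and lies in $S_i\cap S_j$. Put
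$$\gamma_\tau=\frac{|U_\tau|}{|S|},\qquad \lambda_\tau=\frac{\alpha_i\alpha_j}{\alpha_x},\qquad I_\tau=\frac1{|S|^2}\sum_{u,v\in S_i\cap S_j}\frac1{K_x(u,v)} .$$
Write $\sum'$ for a sum over the $\tau$ with $U_\tau\neq\emptyset$. We claim that
$$\mathbb E\sum\nolimits'\gamma_\tau\ge\frac\ell3,\qquad \mathbb E\sum\nolimits'\lambda_\tau\le8\ell,\qquad \mathbb E\sum\nolimits'\frac{I_\tau}{\lambda_\tau}\le1.\tag{5}$$

For the first bound, choose $v$ uniformly as well. Its chain passes through $x$ with probability at most $\alpha_x^2$. So, in expectation, at least $\ell-2$ of $x_0,\dots,x_{\ell-1}$ are good. Given $v$ and $z$, the event $y_d=x_d$ requires $z_{x_{d-1}}\in S_{x_d}$. This has probability at most $1/2$ when $x_{d-1}$ is good. The first expectation is therefore at least $(\ell-2)/2\ge\ell/3$.

Next, $U_\tau\ne\emptyset$ requires $z\in S_i$ and $z_x\in S_j$, which has probability $\lambda_\tau$. The second expectation is thus at most
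$$\sum_\tau\lambda_\tau^2\le\sum_{x\text{ good}}\frac{(2\alpha_x^2)^2}{\alpha_x^2}\le8\ell .$$
The third is at most $\sum_\tau I_\tau\le\sum_x\delta_x\le1$, because $u,v\in S_i\cap S_j$ holds for exactly $K_x(u,v)(K_x(u,v)-1)$ choices of $(i,j)$. This proves (5).

Let $\kappa_\tau$ be the mean of $K_x$ on $U_\tau\times U_\tau$. The inequality between arithmetic and harmonic means gives $\gamma_\tau^2\le\kappa_\tau I_\tau$. Equivalently,
$$\gamma_\tau^3\le(\gamma_\tau\kappa_\tau)\cdot(I_\tau/\lambda_\tau)\cdot\lambda_\tau .$$
Hölder's inequality and (5) yield $(\ell/3)^3\le8\ell\;\mathbb E\sum'\gamma_\tau\kappa_\tau$. Fix an outcome with $\sum'\gamma_\tau\kappa_\tau\ge\ell^2/216$.

*Step 3: an expensive cell.* With $y$ running over the successors of $x$ and $W$ over cells, the Cauchy–Schwarz inequality gives
$$\gamma_\tau\kappa_\tau=\sum_y\frac{|U_\tau\cap S_y|^2}{|U_\tau||S|}\le\sum_{W\subseteq U_\tau}\sum_y\frac{|W\cap S_y|^2}{|W||S|}.$$
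Hence
$$\sum_W\frac{|W|}{|S|}\sum_{d=1}^{\ell}\ \sum_{y\text{ successor of }x_{d-1}(W)}\frac{|W\cap S_y|^2}{|W|^2}\ \ge\ \frac{\ell^2}{216}.$$
The terms with $y=x_d(W)$ contribute $\ell$. Those with $|W\cap S_y|<n^{1/4}$ contribute at most $n^{1/50}\cdot4C\ell\cdot n^{-1/4}=o(1)$. Delete both kinds. For some cell $W$, the remaining nodes $y$ satisfy
$$\sum_y\frac{|W\cap S_y|^2}{|W|^2}\ge\frac{\ell^2}{300}.$$
These nodes branch off a single chain, so their subtrees are disjoint. Restrict each subtree to $W$. By Lemma 2.5, the average of $c(e)$ over the pairs of $W$ is at least
$$\sum_y\frac{|W\cap S_y|^2}{|W|^2}\,h(|W\cap S_y|)=\Omega\Big(\ell^2\,\frac{t^3}{(\ln t)^3}\Big)=\Omega\Big(\frac{t^5}{(\ln t)^7}\Big).\qquad\square$$

*Proof of Theorem 2.2* Fix a tree. Adding edges never lowers the cost, so we may assume that every graph with at most $m$ edges costs at most $mt^5$. Let $G$ have fewer than $m$ edges. Each non-edge lies in a negative node that is queried. One such node therefore contains at least $(N-m)/(mt^5)$ pairs, and hence at least $n^{\epsilon/3}$ vertices for large $n$.

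No node of its subtree is positive. Adding to $G$ the pair that Lemma 2.6 provides for this subtree raises the cost by $\Omega(t^5/(\ln t)^7)$. Starting from the empty graph, do this $m$ times. □

## 3 Efficient learning with affine geometries

Any $r$ points of $\mathbb F_q^r$ lie in a common affine hyperplane, and there are $b(q)=q^r+\dots+q$ hyperplanes. This is a standard source of coverings [7]. Algorithm 1 uses it recursively and allows many vertices to occupy one point. It runs a random block tree.

---

**Algorithm 1** AFFINE-SPLIT$(S;\ \text{a list of primes})$

**Step 1** Query $S$. If it is negative, stop.

**Step 2** If the list is empty, query all $r$-subsets of $S$, report the positive ones and stop.

**Step 3** Remove the first prime $q$ from the list. Send the vertices of $S$ to fresh, independent, uniformly random points of $\mathbb F_q^r$.

**Step 4** For every hyperplane, run AFFINE-SPLIT on the vertices sent into it, with the remaining list.

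---

As in [14], we analyse the algorithm by counting the nodes that contain a fixed edge.

**Theorem 3.1** *For fixed $r\ge2$ and $1\le m=o(N)$, we have $R_r(n,m)\le(1+o(1))\,r^{-2r-1}m(L/\ln L)^{r+1}$.*

*Proof* Let $Q$ be a prime between $(mL)^{1/r}$ and $2(mL)^{1/r}$. Let $q_j$ be the least prime that is at least $1+j/r$. By the prime number theorem, $q_j\sim j/r$. Let $J$ be the least integer with $J!/r^J\ge n/m^{1/r}$. Then $J\sim L/(r\ln L)$ and $Qq_1\cdots q_J\ge n$.

Run Algorithm 1 on $[n]$ with the list $Q,q_J,\dots,q_1$. The root and its children take $O(mL)$ queries.

Fix an edge $e$. A node that contains $e$ and is split with the prime $q$ has, in expectation, $b(q)/q^r<q/(q-1)$ children containing $e$. So the expected number of nodes containing $e$ at the level split with $q_j$ is at most
$$\frac Q{Q-1}\prod_{i=j+1}^J\Big(1+\frac ri\Big)=\frac Q{Q-1}\cdot\frac{\binom{J+r}r}{\binom{j+r}r}.$$
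With $j=0$ this also bounds the number of such nodes at the level where the list is empty.

A node at that last level, specified by its sequence of hyperplanes, contains each vertex independently with probability at most $1/n$. Given that it contains $e$, its expected number of $r$-subsets is $O(1)$. Apart from the root, the expected contribution to $c(e)$ is therefore at most
$$\frac Q{Q-1}\binom{J+r}r\Bigg(O(1)+\sum_{j=1}^J\frac{b(q_j)}{\binom{j+r}r}\Bigg).$$
The summands tend to $r!/r^r$, and $Q\to\infty$. The expression is thus $(1+o(1))J^{r+1}/r^r$. Summing over the $m$ edges proves the theorem. □

If $m$ is unknown, one may use the list designed for one edge. The same bound then holds with $\ln N$ in place of $L$. The next tree also works for all $m$, although the proof gives only its existence.

**Theorem 3.2** *For $r=2$ there is a block tree on $[n]$ in which every graph with $m\ge1$ edges costs $O(mt^5/(\ln t)^4)$.*

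*Proof* Let $n$ be large, and let $q$ be a prime between $t/\ln t$ and $2t/\ln t$. Generate the whole tree of Algorithm 1 for a list of $J=5q$ copies of $q$. The probability that some node at depth $J$ has at least three vertices is at most $n^3(2/q)^J\le1/n$.

Fix a pair $e$, and let $Z_d$ count the nodes at depth $d$ that contain it. Each such node independently has $\xi$ children containing $e$, where $\xi=q+1$ with probability $q^{-2}$ and $\xi=1$ otherwise. For $0\le\theta\le1/q$,
$$\mathbb E\exp(\theta\xi)=\exp(\theta)\big(1+q^{-2}(\exp(\theta q)-1)\big)\le\exp\big(\theta(1+2/q)\big).$$
Take $\theta=\exp(-10)/q$. Since $(1+2/q)^J\le\exp(10)$, iteration gives $\mathbb E\exp(\theta Z_J)\le\exp(1/q)\le2$. Thus $Z_J>3t/\theta$ has probability at most $2n^{-3}$.

Consequently some tree has $Z_J=O(qt)$ for every pair, and at most two vertices in each node at depth $J$. As $Z_0\le\dots\le Z_J$, every pair in this tree satisfies
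$$c(e)\le\big(J(q^2+q)+1\big)Z_J=O(q^4t)=O\big(t^5/(\ln t)^4\big).\qquad\square$$

We now leave the class of block trees and restrict only the memory. Queries and reported edges are written on write-only tapes, which do not count as working memory.

As in [2,4], we partition the vertices into independent sets and search between every two of them. Here the partition is never stored, but regenerated by queries from a short description. The description uses polynomial evaluation, as in [12], with roots counted by multiplicity, as in [15].

**Theorem 3.3** *There is a deterministic algorithm with $O(\log n)$ bits of working memory that, without knowing $m$, reports each edge of a hidden graph exactly once. It makes one query if $m=0$, and $O(m\log(n^2/m))$ queries otherwise.*

*Proof* One query settles the case $m=0$, so let $m\ge1$. Put $\ell=\lceil\log n\rceil$.

For $1\le k\le\ell$, let $q=2^k$ and $d=\lceil\ell/k\rceil$. Cut the $\ell$-bit name of a vertex $v$ into $d$ pieces of $k$ bits, the last possibly shorter. Read them as the coefficients of $1,X,\dots,X^{d-1}$ in a polynomial $P_v$ over $\mathbb F_q$.

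For $a\in\mathbb F_q$, the *$a$-name* of $v$ lists the coefficients of $P_v(X+a)$ in the same order. The last coefficient is unchanged, so the $a$-names are distinct $\ell$-bit words. For a binary word $x$, let $V_a(x)$ be the set of vertices whose $a$-names begin with $x$. When $d=2$, the words of length $k$ cut out a parallel class of lines of the affine plane.

Call $x$ positive if $V_a(x)$ is positive, and let $\tau_a$ be the number of positive words. They are closed under prefixes and have length less than $\ell$. The $\tau_a+1$ minimal negative words partition $[n]$ into independent sets, some possibly empty. A depth-first search lists these words with $2\tau_a+1$ queries while storing only the current word.

There are $q-1$ words shorter than $k$. Let $uv$ be an edge, and let $a$ be a root of $P_u-P_v$ of multiplicity $\mu\ge0$. The $a$-names of $u$ and $v$ have at most $k\mu$ common prefixes of length at least $k$. Summed over all $a$, the number of such prefixes is at most $2(\ell-k)$:

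- for $d=1$ there are none;
- for $d=2$ at most one $a$ contributes, and it contributes at most $\ell-k$;
- for $d\ge3$ the sum is at most $k(d-1)<\ell<2(\ell-k)$.

Therefore
$$\sum_a\tau_a<q^2+2m(\ell-k).\tag{6}$$

*Step 1: choose the partition.* For $k=1,2,\dots$ and each $a\in\mathbb F_q$, run the depth-first search, abandoning it once it has met $2q$ positive words. Keep the first $(k,a)$ for which it finishes.

Let $k^*$ be the least $k\ge1$ with $4^k\ge2m(\ell-k)$. By (6), this step ends with $k\le k^*$, after $O(4^{k^*})$ queries. We have $4^{k^*}\ge2m$, also when $k^*=\ell$. Hence $\ell-k^*=O(\log(n^2/m))$, and minimality gives
$$4^{k^*}\le8m(\ell-k^*+1)=O\big(m\log(n^2/m)\big).$$

*Step 2: list the pairs of classes.* Two nested depth-first searches list all pairs of minimal negative words $x<y$, in lexicographic order, with $O(q^2)$ queries.

*Step 3: search each pair as it is listed.* Query $V_a(x)\cup V_a(y)$. Both sets are independent, so a positive answer reveals an edge between them. In that case, report the edge if both words have length $\ell$. Otherwise, still in the positive case, extend the first incomplete word by $0$ and by $1$, and search the two resulting pairs. Backtracking needs only the initial and the current pair.

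Over the whole run, the visited pairs of total length $s$ describe disjoint sets of $2^{2\ell-s}$ ordered pairs of $\ell$-bit words. Each edge belongs to at most one of them. So at most $\min\{m,2^s\}$ of them are positive. Step 3 therefore takes at most
$$O(q^2)+2\sum_{s\le2\ell}\min\{m,2^s\}=O\big(m\log(n^2/m)\big)$$
queries, and it reports each edge once.

The algorithm stores a bounded number of words and counters of $O(\ell)$ bits. An irreducible polynomial defining $\mathbb F_q$ can be found by exhaustive search in $O(k)$ bits. Each query is written by running through the vertices and computing their $a$-names by Horner's rule, in $O(\ell)$ bits. □

The lower bound of [4] is at least $\max\{m,\ m\log(\binom n2/m)\}$. So the number of queries in Theorem 3.3 is optimal up to a constant factor for every $m$, even among algorithms with unlimited memory.

## 4 Conclusion

Used on its own, the affine plane method learns a graph with polylogarithmically many queries per edge. With randomization and $m=o(n^2)$, no other coverings improve even the leading constant. The table gives the number of queries per edge for graphs with $1\le m\le n^{2-\epsilon}$.

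| Algorithms | Lower bound | Upper bound |
|---|---|---|
| Unrestricted | $\Omega(L)$ | $O(L)$ [11] |
| Deterministic, $O(\log n)$ bits of memory | $\Omega(L)$ | $O(L)$ |
| Randomized block trees | $(\frac1{32}-o(1))(L/\ln L)^3$ | $(\frac1{32}+o(1))(L/\ln L)^3$ |
| Deterministic block trees | $\Omega(L^5/(\ln L)^7)$ | $O(L^5/(\ln L)^4)$ |

We have not determined the power of $\ln L$ in the last row, nor the exponent for deterministic block trees when $r\ge3$.
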